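# The Complexity of Finding the Social Network That Best Explains the Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a maximum likelihood social network for an arbitrary list of votes, in the independent conversation model with fair coins. Fish, Huang, and Reyzin showed that the *value* of the maximum likelihood is #P-hard to compute, under randomized reductions. Their argument gives no lower bound for finding the network.

We determine the complexity of both tasks, also under randomized reductions. Comparing the maximum likelihood with a threshold is $\mathrm{NP}^{\mathrm{PP}}$-complete. Deciding whether two given voters are adjacent in a most likely network is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete. Unless NP = RP, no efficient algorithm finds a network whose likelihood is within a factor $2^{(nm)^{1-\varepsilon}}$ of the best, for $n$ voters, $m$ rounds, and fixed $\varepsilon>0$.

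We also show that recognizing squares of adjacency matrices is NP-complete, which answers a question the same authors raised for the common neighbor model.

## Introduction

Voters who talk to each other cast correlated votes, so a voting record carries information about who talks to whom. Fish, Huang, and Reyzin [8] studied how to extract it in Conitzer's independent conversation model [5]. When the coins are fair and the votes really come from the model, their covariance test recovers the network in polynomial time. Real records need not come from the model, and for these they proposed finding the graph of maximum likelihood.

As evidence that this is hard, they proved that computing the likelihood of that graph is #P-hard. Their reduction starts with a graph and samples votes until this graph is the most likely one. The optimal graph is therefore known in advance, and only its likelihood is hard to obtain. This leaves open the possibility that the most likely network can always be found in polynomial time. We show that finding it is complete for a class that contains $\mathrm{P}^{\#\mathrm{P}}$ and is believed to be larger.

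We know of no earlier lower bound for finding this graph. Chistikov et al. [4] study the limits of learning networks from opinion dynamics, but their learner sees opinions before they are updated. NP-hardness is known for fitting other models, such as Bayesian networks [3] and determinantal point processes [9]. The class $\mathrm{NP}^{\mathrm{PP}}$ is familiar from marginal MAP inference [15], where the input specifies a model and the variables to be optimized. Our input contains only votes, and all $2^{\binom n2}$ graphs compete.

This creates two difficulties. The votes must leave exponentially many graphs exactly tied while defeating all the others. The tie must then be broken according to an arbitrary counting function, although likelihoods can only be multiplied, so interpolation and subtraction are unavailable.

### Models and results

Graphs are simple and undirected. Throughout, we take the parameters of [8] to be $p=q=1/2$, the setting of both their algorithm and their #P-hardness theorem.

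**Definition (independent conversation model).** *In each round, the edges of $G$ receive independent uniform signs in $\{-1,1\}$. Vertex $u$ casts the vote $X_u$ given by the majority of the signs on its edges, using a fair coin in case of a tie.*

Write $P_G$ for the law of one round. The input is an explicit list of rounds $V_1,\dots,V_m\in\{-1,1\}^n$. An *MLE graph* maximizes
$$L(G)=\prod_{i=1}^m P_G(V_i)$$
over all graphs on the $n$ voters. Our reductions for this model run in randomized polynomial time and err with probability at most $2^{-n}$.

For a Boolean circuit $\Phi(x,y)$, let $\#\Phi(x)$ be the number of $y$ with $\Phi(x,y)=1$.

**Result 1.** *Given any circuit $\Phi$, one can efficiently generate votes whose MLE graphs, with high probability, correspond exactly to the maximizers of $\#\Phi$. (See **Theorem 1**.)*

**Result 2.** *Under randomized many-one reductions, deciding whether some graph reaches a given likelihood is $\mathrm{NP}^{\mathrm{PP}}$-complete, and deciding whether a given pair is an edge of some MLE graph is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete. (See **Theorem 8**.)*

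In particular, an oracle for exact likelihoods does not suffice to find an MLE graph efficiently, unless $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm{BPP}^{\mathrm{PP}}$.

The empty graph always has likelihood $2^{-nm}$, so it is within a factor $2^{nm}$ of optimal. Little more is possible.

**Result 3.** *Unless NP = RP, for no fixed $\varepsilon>0$ can one efficiently find a graph whose likelihood is within a factor $2^{(nm)^{1-\varepsilon}}$ of the maximum. (See **Theorem 10**.)*

The second model of [8], the *common neighbor model*, puts the random signs on vertices. There the covariances depend on the graph only through the square of its adjacency matrix. This led the authors to the following problem, whose complexity they left open after proving a set-valued generalization NP-hard.

**Definition.** *The squared adjacency matrix problem asks whether a given integer matrix is the square of the adjacency matrix of a graph.*

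**Result 4.** *The squared adjacency matrix problem is NP-complete. (See **Theorem 11**.)*

Result 4 is a short deduction from a theorem of Lalonde [12] and is independent of the other three.

## The independent conversation model

Our main theorem is the following.

**Theorem 1.** *There is a randomized polynomial-time algorithm that takes a circuit $\Phi(x,y)$ with $x\in\{0,1\}^a$ and produces a list of votes on $n$ voters, rationals $C,\delta>0$, and a description of graphs $G_x$, such that:*

1. *$L(G_x)=C\,(1+\delta\,\#\Phi(x))$ for every $x$.*
2. *For each $i$, a designated pair of voters is an edge of $G_x$ if and only if $x_i=1$.*
3. *With probability at least $1-2^{-n}$, every other graph has likelihood at most $\frac12\min_x L(G_x)$.*

We first record some facts about the model. Give each vertex of even degree one extra private sign, its *coin*. Every vote is then the majority of an odd number of signs, and the law $P_G$ is unchanged. A round uses at most $n^2$ signs, so $2^{n^2}P_G(V)$ is an integer and is a #P function of $(G,V)$.

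Every vote has mean zero and is an increasing function of the signs. Put $I(2r)=I(2r+1)=\binom{2r}{r}4^{-r}$. Then $I$ is nonincreasing, $I(1)=1$, $I(2)=1/2$, and $I(d)\sim\sqrt{2/(\pi d)}$. Conditioning on the sign of the shared edge gives, as in [8, Lemma 3], for $u\ne v$,
$$\mathbb E[X_uX_v]=\begin{cases}I(\deg u)\,I(\deg v)&\text{if }uv\text{ is an edge},\\0&\text{otherwise.}\end{cases}\tag{1}$$

### Confining the MLE

In this section, we restrict the optimization to a family of graphs of our choice.

**Definition (switch family).** *Take $k$ vertices, called hubs, and a set $F$ of pairs of hubs. Take $a$ vertex-disjoint 4-cycles on the hubs, with no edge in $F$. Let $M_i^0,M_i^1$ be the two perfect matchings of the $i$th cycle. The switch family consists of the graphs $H_x$, $x\in\{0,1\}^a$, with edge sets $F\cup M_1^{x_1}\cup\dots\cup M_a^{x_a}$.*

The degree $d_u$ of a hub $u$ is the same in every $H_x$, and so is the number of edges $e$.

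**Definition (test).** *A test $\tau$ imposes on each hub $u$ at most one condition. The condition is either "at least $j$ of the $d_u$ signs at $u$ are $+1$" or "at most $j$ of them are $+1$", with $0\le j\le d_u$. We write $\pi_x(\tau)$ for the probability that uniform signs on the edges of $H_x$ satisfy all the conditions.*

**Theorem 2.** *Fix $\Delta$. Suppose we are given a switch family with $1\le d_u\le\Delta$, and tests $\tau_1,\dots,\tau_J$ with $\pi_x(\tau_j)>0$ for all $x,j$. In randomized polynomial time we can attach leaves to the hubs, turning each $H_x$ into an $n$-vertex graph $G_x$, and produce votes and a rational $C>0$ with*
$$L(G_x)=C\prod_{j=1}^J\pi_x(\tau_j)\quad\text{for all }x.$$
*With probability at least $1-2^{-n}$, every other graph has likelihood at most $\frac12\min_xL(G_x)$.*

Let $D>\Delta$ be a large integer. Attach $D_u\in\{D,D+1\}$ new leaves to each hub $u$, with $D_u+d_u$ odd. Let $S_u$ be the sum of the votes of these leaves.

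Let $\mathcal F$ be the set of graphs consisting of these stars together with any graph $H$ on the hubs such that $\deg_H(u)\in\{d_u-1,d_u\}$ for all $u$. In every member of $\mathcal F$, the leaves vote independently and uniformly, and
$$X_u=\operatorname{sgn}(S_u+B_u),\tag{2}$$
where $B_u$ is a sum of exactly $d_u$ further signs. These are the signs of the edges of $H$ at $u$, together with the coin of $u$ if $\deg_H(u)=d_u-1$.

The proof rests on a difference of scales. A round can distinguish members of $\mathcal F$ only when two hubs have nearly tied leaves, which has probability $O(k^2/D)$. In contrast, every graph outside $\mathcal F$ is at squared Hellinger distance $\Omega(1/\sqrt D)$ from them.

**Lemma 3.** *There are $\kappa\in(0,1)$ and $D_0$, depending only on $\Delta$, such that for $D\ge D_0$, every $G\in\mathcal F$, and every $G'\notin\mathcal F$ on the same vertices,*
$$\sum_V\sqrt{P_G(V)P_{G'}(V)}\le1-\frac{2\kappa}{\sqrt D}.$$

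*Proof.* Write $P,P'$ for the two laws and $\mathbb E,\mathbb E'$ for their expectations. Let $h^2=\sum_V(\sqrt{P(V)}-\sqrt{P'(V)})^2$. The sum in the statement equals $1-h^2/2$, so we must show $h^2=\Omega(D^{-1/2})$. All implied constants depend only on $\Delta$.

*Case 1: some leaf has a different neighborhood in $G'$ than in $G$.* We claim that some leaf $\ell$, with hub $u$, satisfies
$$\mathbb E'[X_\ell X_u]\le I(D)/2.$$
If a star edge $\ell u$ is missing from $G'$, this follows from (1). Otherwise every hub has degree at least $D$ in $G'$ and some leaf has degree at least 2, so (1) again gives the claim.

With $\operatorname{sgn}0=0$, define
$$T=X_\ell\bigl(X_u-\operatorname{sgn}(S_u-X_\ell)\bigr).$$
Under $P$, the variables $X_\ell$ and $S_u-X_\ell$ are independent, so $\mathbb ET=I(D_u+d_u)$. Under $P'$, both $X_\ell$ and $\operatorname{sgn}(S_u-X_\ell)$ are increasing functions of independent signs. Such functions have nonnegative covariance by Harris's inequality [10]. Hence $\mathbb E'T\le I(D)/2$, and for large $D$,
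$$\mathbb ET-\mathbb E'T=\Omega(D^{-1/2}).$$

By (2), under $P$ we have $T=0$ unless $|S_u-X_\ell|\le\Delta+1$. Since $|T|\le2$, this gives $\mathbb ET^2=O(D^{-1/2})$. Pointwise,
$$|P-P'|\le2\sqrt P\,\bigl|\sqrt P-\sqrt{P'}\bigr|+\bigl(\sqrt P-\sqrt{P'}\bigr)^2.$$
Multiplying by $|T|$, summing, and applying Cauchy–Schwarz,
$$\mathbb ET-\mathbb E'T\le2h\sqrt{\mathbb ET^2}+2h^2=O(hD^{-1/4})+2h^2.$$
Therefore $h=\Omega(D^{-1/4})$.

*Case 2: every leaf has the same neighborhood in both graphs.* Then (2) also holds in $G'$, with some number $d'_u\equiv d_u\pmod2$ of further signs, counting the coin. Since $G'\notin\mathcal F$, some hub has $d'_u\ne d_u$. Let $j=\min(d_u,d'_u)\le\Delta$, and consider the event
$$S_u=j+1,\qquad X_u=-1.$$
In the graph where $u$ has $j$ further signs, this event is impossible. In the other graph, $u$ has at least $j+2$ further signs. The event occurs there if $S_u=j+1$, the first $j+2$ further signs are $-1$, and the rest have nonpositive sum. As $j+1\equiv D_u\pmod 2$, we obtain
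$$h^2\ge2^{-j-3}\,\mathbb P(S_u=j+1)=\Omega(D^{-1/2}).\qquad\square$$

*Proof of Theorem 2.* Take $D\ge\max(D_0,\Delta+1,k^4\Delta^4/\kappa^2)$, polynomial in $k$, and put $\eta=\kappa/\sqrt D$.

Each test $\tau$ can be written as a round $V(\tau)$, by choosing the votes in each star as follows.

| Condition at $u$ | $S_u$ | Vote of $u$ |
|---|---|---|
| at least $j$ | $d_u-2j+1$ | $+1$ |
| at most $j$ | $d_u-2j-1$ | $-1$ |
| none | $D_u$ | $+1$ |

These values of $S_u$ have the parity of $D_u$. By (2), for every $G\in\mathcal F$,
$$P_G(V(\tau))=2^{-(n-k)}\,\mathbb P(\text{the further signs satisfy }\tau).\tag{3}$$

Let $W$ consist of $F$ and all edges of the 4-cycles. For $uv\in W$, let $\tau_{uv}$ be the test requiring all signs at $u$ and at $v$ to be $+1$. Put $R=eJ+1$. The votes come in three blocks.

1. Draw $m_1$ independent rounds from $P_{G_0}$, where $0$ is the all-zero string. Call a hub *undecided* in a round if $|S_u|\le d_u$. Delete every round with two or more undecided hubs.
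2. Include $R$ copies of $V(\tau_{uv})$ for each $uv\in W$, and $R$ more copies for each $uv\in F$.
3. Include $V(\tau_1),\dots,V(\tau_J)$.

Here $m_1=\lceil(n^2+K)/\eta\rceil$, where $K=n^2m_2+1$ and $m_2$ is the number of rounds in blocks 2 and 3. All these quantities are polynomially bounded.

*Graphs in $\mathcal F$.* In a round of block 1, all hubs but at most one have their votes determined by their leaves. By (2), the probability of the round is $2^{-(n-k)}$ times at most one binomial tail, which depends only on $S_u$, $X_u$, and $d_u$. So block 1 has exactly the same positive likelihood under every member of $\mathcal F$, and this number is easy to compute.

If the graph on the hubs is $H$, then $\tau_{uv}$ holds with probability $2^{-d_u-d_v}$ when $uv\notin E(H)$, and with twice that probability when $uv\in E(H)$. So the likelihood of block 2 is a known constant times $2^{R\,s(H)}$, where
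$$s(H)=|E(H)\cap W|+|E(H)\cap F|\le e+|F|.$$
Equality holds exactly when $F\subseteq E(H)\subseteq W$ and $\deg_H(u)=d_u$ for all $u$. This says that $H$ consists of $F$ and a perfect matching of each 4-cycle, that is, $H=H_x$ for some $x$.

Applying (3) to block 3 now gives the stated formula for $L(G_x)$. Each $\pi_x(\tau_j)$ is at least $2^{-e}$, so $L(G_x)\ge C2^{-eJ}$. Any other member of $\mathcal F$ has likelihood at most $C2^{-R}=\frac12C2^{-eJ}$.

*Graphs outside $\mathcal F$.* The sums $S_u$ are independent. Each has at most $\Delta$ undecided values, and each value has probability at most $D^{-1/2}$. A drawn round is therefore deleted with probability at most $k^2\Delta^2/D\le\eta$.

Fix $G'\notin\mathcal F$. For a drawn round $V$, let $Y=\sqrt{P_{G'}(V)/P_{G_0}(V)}$ if the round is kept, and $Y=1$ if it is deleted. By Lemma 3,
$$\mathbb EY\le(1-2\eta)+\eta=1-\eta.$$
Let $L_1$ denote the likelihood of block 1. The product of the $m_1$ independent values of $Y$ is $\sqrt{L_1(G')/L_1(G_0)}$. Markov's inequality gives
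$$\mathbb P\bigl(L_1(G')\ge2^{-K}L_1(G_0)\bigr)\le2^{K/2}(1-\eta)^{m_1}\le2^{-n^2}.$$
There are at most $2^{\binom n2}$ choices of $G'$. So with probability at least $1-2^{-n}$, all of them satisfy $L(G')\le L_1(G')<2^{-K}L_1(G_0)$.

Every round in blocks 2 and 3 has positive probability under $G_x$, hence probability at least $2^{-n^2}$. Thus $L(G_x)\ge2^{1-K}L_1(G_0)$, which completes the proof. □

The votes constructed here are close to a true sample. For fixed $\varepsilon>0$, we may also require $D\ge k^{3/\varepsilon}$. The list then arises from an i.i.d. sample of $P_{G_0}$ by deleting and inserting an expected $O(n^{\varepsilon-1})$ fraction of the rounds.

### Counting in a single round

We next show that one test can express any counting function.

**Theorem 4.** *There is an absolute constant $\Delta$ with the following property. From a circuit $\Phi(x,y)$ one can construct in polynomial time a switch family with $1\le d_u\le\Delta$, a test $\tau$, and rationals $c,\delta>0$ such that $\pi_x(\tau)=c\,(1+\delta\,\#\Phi(x))$ for all $x$.*

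The proof passes through weighted matchings. Curticapean [6] expresses signed counts as a difference of two matching counts, whereas we need a single count with a known main term. We obtain it by a change of basis in the spirit of Valiant's holographic reductions [17]. Nonnegative matching gadgets of small arity have also been studied in [2, 13].

Fix $t=10^{-6}$ and $\theta=t/(1-t)$. A *system* is a set of gates, each with three terminals, together with a pairing of all terminals into *links*. Each link joins two different gates. A *solution* assigns a bit to each link so that the bits $b_1,b_2,b_3$ at a gate satisfy

- $b_1=b_2=b_3$ at a *copy gate*;
- $b_1+b_2=b_3$, over the integers, at a *sum gate*.

A gate or link is *active* if it carries a nonzero bit. The weight of a solution is the product of a factor $t$ for each active copy gate, and a factor $\theta$ for each active sum gate and each active link. Let $\operatorname{wt}(\mathcal N)$ be the total weight of the solutions of a system $\mathcal N$.

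**Lemma 5.** *From $\Phi$ one can construct in polynomial time a rational $\delta>0$ and systems $\mathcal N_x$ with $\operatorname{wt}(\mathcal N_x)=1+\delta\,\#\Phi(x)$. They depend on $x$ only as follows. Each input $i$ has its own four terminals $p_i,p_i',q_i,q_i'$, all on copy gates. These are linked as $p_iq_i,\ p_i'q_i'$ if $x_i=1$, and as $p_iq_i',\ p_i'q_i$ if $x_i=0$.*

*Proof.* Write $\Phi$ using ANDs and negations, with a variable for each input and each AND. Let $v_i$ be the variable for the input $x_i$. A *clause* $(\alpha,\beta,\gamma)$ requires the three literals, which may repeat, to sum to 1.

For each operation $\gamma=\alpha\wedge\beta$, introduce new variables $r_1,r_2,r_3$ and the clauses
$$(\gamma,r_1,\bar\alpha),\qquad(\gamma,r_2,\bar\beta),\qquad(r_1,r_2,r_3).$$
These say that $\gamma+r_1=\alpha$, $\gamma+r_2=\beta$, and $r_3=1-r_1-r_2$. For each $\alpha,\beta$ they have exactly one Boolean solution, and it has $\gamma=\alpha\wedge\beta$. For the output literal $\omega$, add $(\omega,\bar\omega,\bar\omega)$, which forces $\omega=1$. The clauses have exactly $\#\Phi(x)$ satisfying assignments with $v_i=x_i$ for all $i$.

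Now treat the literals as separate Boolean *signals*, and add two signals $z$ and $o$. Create a sum gate for each of the following equations:

- $o+o=o$;
- two copies of $v+\bar v=z$, for each variable $v$;
- $\alpha+\beta=\bar\gamma$, $\ \beta+\gamma=\bar\alpha$, and $\gamma+\alpha=\bar\beta$, for each clause $(\alpha,\beta,\gamma)$.

For each input $i$, give each of $z,o,v_i,\bar v_i$ one extra occurrence. Every signal occurs at least twice. Represent it by a ring with one copy gate per occurrence, in which terminal 2 of each gate is linked to terminal 1 of the next. Link terminal 3 to the place in a sum gate where the signal occurs. For the extra occurrences of $z,o,v_i,\bar v_i$, call these terminals $p_i,p_i',q_i,q_i'$ respectively, and link them as in the statement.

Every solution has $o=0$. If $z=0$, all signals vanish, and this solution has weight 1. If $z=1$, then $\bar v=1-v$ for every variable, the extra links impose $v_i=x_i$, and each clause equation is equivalent to its clause. So there are $\#\Phi(x)$ solutions with $z=1$.

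These all have the same weight. Both gates of each variable and exactly two gates of each clause are active, so the number $A$ of active sum gates is fixed. Each active sum gate has two active links, and exactly one of the two links of each input is active. Hence there are $2A+2a$ active copy gates and $4A+3a$ active links. The common weight is $\delta=t^{2A+2a}\theta^{5A+3a}$. □

For a graph $\Gamma$ with edge weights $w$ and vertex weights $\mu$, let
$$Z(\Gamma)=\sum_{M\text{ a matching}}\ \prod_{uv\in M}w_{uv}\prod_{u\text{ unmatched}}\mu_u.$$

**Lemma 6.** *Given a system $\mathcal N$, form $\Gamma$ by replacing each gate with a $K_4$ on its terminals and a new center, and each link with an edge. There are weights $w\in(0,\frac1{100}]$ and $\mu\in[\frac12,1]$, from a fixed finite set of rationals, such that $Z(\Gamma)=c_0\operatorname{wt}(\mathcal N)$. The explicit constant $c_0>0$, the vertex weights, and the edge weights inside gates do not depend on the links. All links between copy gates have the same weight.*

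*Proof.* Consider one $K_4$, with parameters $g_i,s_i$ and indeterminates $\xi_i$ for $i=1,2,3$. Give the center weight 1 and terminal $i$ weight $\xi_i-s_i$. Give the edge from the center to $i$ weight $s_i$. Give the edge between terminals $j$ and $l$ weight $g_i+s_js_l$, where $\{i,j,l\}=\{1,2,3\}$. Summing over the ten matchings of $K_4$ gives
$$f(\xi)=\xi_1\xi_2\xi_3+g_1\xi_1+g_2\xi_2+g_3\xi_3+2s_1s_2s_3.$$
Choose the parameters, and a number $\lambda_i$ for each terminal, as follows.

| Gate | $(g_1,g_2,g_3)$ | $(s_1,s_2,s_3)$ | $(\lambda_1,\lambda_2,\lambda_3)$ |
|---|---|---|---|
| copy | $(-t,-t,-t)$ | $(\frac1{100},\frac1{100},\frac{1+t}{200})$ | $(t,t,t)$ |
| sum | $(t,t,-t^2)$ | $(10^{-4},10^{-4},10^{-4})$ | $(-t,-t,-2\theta)$ |

All six edge weights lie in $(0,\frac1{100}]$. Expanding verifies that
$$(1-t)f_{\rm copy}=\prod_i(\xi_i-t)+t\prod_i(1-\xi_i),$$
$$f_{\rm sum}=(\xi_1+t)(\xi_2+t)+(\xi_3-1)(\xi_1\xi_2-t^2).$$

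Encode bit 0 at terminal $i$ by $\xi_i=1$, and bit 1 by $\xi_i=\lambda_i$. Using $-2\theta-1=-\frac{1+t}{1-t}$, we read off:

- $f_{\rm copy}/(1-t)^2$ equals 1 at $000$, equals $t$ at $111$, and vanishes elsewhere;
- $f_{\rm sum}/(1+t)^2$ equals 1 at $000$, equals $\theta$ at $101$ and $011$, and vanishes elsewhere.

Give the links independent random bits, each equal to 1 with probability $t$, and set the $\xi_i$ accordingly. Then
$$\mathbb E\prod_{\rm gates}f(\xi)=c_0\operatorname{wt}(\mathcal N),\qquad c_0=(1-t)^{\#\text{links}+2\#\text{copy}}(1+t)^{2\#\text{sum}}.\tag{4}$$

In $\Gamma$, keep the weights of the centers and of the edges inside gates. Give terminal $i$ and link $ii'$ the weights
$$\mu_i=\mathbb E[\xi_i-s_i]=1-t(1-\lambda_i)-s_i,$$
$$w_{ii'}=\operatorname{Cov}(\xi_i,\xi_{i'})=t(1-t)(1-\lambda_i)(1-\lambda_{i'}).$$
These lie in the required ranges.

Expand the left side of (4) over matchings of the disjoint $K_4$'s. For each matching, the expectation factors over links. A link $ii'$ contributes 1 if both ends are matched, $\mu_i$ if only $i$ is unmatched, and $\mu_i\mu_{i'}+w_{ii'}$ if both are unmatched. This is exactly the sum over the ways to extend the matching by link edges. So the left side of (4) is $Z(\Gamma)$. □

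It remains to remove the weights while keeping the graph simple.

**Lemma 7.** *There is an absolute constant $N$ such that each $\Gamma$ from Lemma 6 can be turned, in polynomial time, into a graph $H$ of bounded degree without isolated vertices, and a test satisfied by exactly $N^{|V(\Gamma)|}Z(\Gamma)$ signings of $H$.*

*Proof.* Choose a multiple $N\ge50$ of 10 for which all possible values of $N\mu_u$ and $N^2w_{uv}$ are integers. Put $r=N/10$.

Replace each edge $uv$ by the following gadget. On the side of $u$, add a *guard* adjacent to $u$ and to $r$ new *inner* vertices. Do the same on the side of $v$. Join the two sets of inner vertices by $N^2w_{uv}\le r^2$ distinct edges.

Then attach $N\mu_u-1-(r+1)\deg_\Gamma(u)$ pendant vertices to each vertex $u$ of $\Gamma$. This number is nonnegative because $\mu_u\ge\frac12$ and $\deg_\Gamma(u)\le4$.

The test requires at most one $+1$ at each vertex of $\Gamma$ and at each inner vertex. It requires at least $r$ signs $+1$ at each guard. Pendant vertices have no condition.

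Consider the gadget of $uv$. Let $b_u=1$ if the edge from $u$ to its guard has sign $+1$, and $b_u=0$ otherwise. If $b_u=0$, all $r$ edges from this guard to inner vertices must be $+1$. If $b_u=1$, at most one of them may be $-1$, which gives $r+1$ choices. An edge between inner vertices can be $+1$ only if both its ends have sign $-1$ toward their guards. Given $b_u$ and $b_v$, the number of valid signings of the gadget is therefore
$$(r+1)^{b_u+b_v}+N^2w_{uv}\,b_ub_v.$$

Multiply these expressions and expand. Let $M$ be the set of edges for which the second term is chosen, and sum over the signs at the vertices of $\Gamma$. The conditions there force $M$ to be a matching, and force all other signs at a matched vertex to be $-1$. An unmatched vertex $u$ contributes 1 for having no $+1$, another 1 for each pendant edge, and $r+1$ for each guard. These add up to $N\mu_u$. The total is $N^{|V(\Gamma)|}Z(\Gamma)$. □

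*Proof of Theorem 4.* Apply Lemmas 6 and 7 to the systems $\mathcal N_x$, obtaining graphs $H_x$. The two links of input $i$ have equal weights for either value of $x_i$. We may therefore use two identical edge gadgets, attached permanently to $p_i$ and $p_i'$. The bit $x_i$ decides only how their two opposite guards are matched to $q_i$ and $q_i'$.

These choices are the two perfect matchings of a 4-cycle, and different inputs use disjoint cycles. So the $H_x$ form a switch family, with all their vertices as hubs. The test $\tau$ does not depend on $x$, and
$$\pi_x(\tau)=2^{-e}N^{|V(\Gamma)|}c_0\,(1+\delta\,\#\Phi(x)).\qquad\square$$

*Proof of Theorem 1.* Apply Theorem 2 to the family and the single test of Theorem 4. The designated pair for input $i$ is either edge of $M_i^1$. □

### Hardness of finding the MLE

**Theorem 8.** *Under randomized polynomial-time many-one reductions:*

1. *Given votes and a rational $\lambda$, deciding whether $\max_GL(G)\ge\lambda$ is $\mathrm{NP}^{\mathrm{PP}}$-complete.*
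2. *Given votes and a pair of voters, deciding whether the pair is an edge of some MLE graph is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete.*

*Moreover, an MLE graph can be found in polynomial time with an $\mathrm{NP}^{\mathrm{PP}}$ oracle. Conversely, every language in $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$ can be decided in randomized polynomial time with one call to any procedure that returns an MLE graph.*

Recall that PP and #P are equivalent as oracles. The next lemma combines Krentel's lexicographic method [11] with the guessing and checking of counts used by Torán [16] and Monniaux [14]. We include a proof for completeness.

**Lemma 9.** *Let $\mathcal L\in\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$. From a string $s$ one can compute in polynomial time a circuit $\Phi$ such that $\#\Phi$ has a unique maximizer, whose last bit is 1 exactly when $s\in\mathcal L$. If $\mathcal L\in\mathrm{NP}^{\mathrm{PP}}$, one can compute $\Phi$ and an integer $B$ such that $s\in\mathcal L$ exactly when $\max_x\#\Phi(x)\ge B$.*

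*Proof.* Take a machine for $\mathcal L$ that makes a fixed polynomial number of queries to a language in $\mathrm{NP}^{\#\mathrm P}$. A *transcript* is a string $x$, padded to a fixed polynomial length $a$, that lists in order:

- an answer bit for each query, with 1 meaning yes;
- for each yes, a computation path of the $\mathrm{NP}^{\#\mathrm P}$ machine, with claimed answers to its #P queries;
- as its last bit, the output of the outer machine.

Call $x$ *well formed* if, taking all claimed answers at face value, the paths accept and the last bit is correct. This can be checked in polynomial time. For well-formed $x$, let $c_j(x)$ be the claimed #P answers and $f_j(x)$ the true ones. Call $x$ *sound* if it is well formed and these agree.

Some sound transcript has all its answer bits correct. In any sound transcript, a first incorrect answer bit must be a 0 in place of a 1, since every yes is certified. So the lexicographically largest sound transcript has correct answers and the correct output.

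Let $\operatorname{val}(x)\in[0,2^a)$ be the number with binary expansion $x$. Put $g(x)=-1$ if $x$ is not well formed, and otherwise
$$g(x)=\operatorname{val}(x)-2^a\sum_j\bigl(f_j(x)-c_j(x)\bigr)^2.$$
Then $g=\operatorname{val}$ on sound transcripts and $g<0$ elsewhere. So the largest sound transcript is the unique maximizer of $g$.

Differences of #P functions are closed under subtraction and under polynomial-size sums and products [7]. We can therefore construct circuits $\Phi_1,\Phi_2$, each with $b$ counted inputs, such that $g=\#\Phi_1-\#\Phi_2$. Let $\Phi$ use one more counted input to choose between $\Phi_1$ and $\neg\Phi_2$. Then $\#\Phi=g+2^b$, which proves the first claim.

For $\mathcal L\in\mathrm{NP}^{\mathrm{PP}}$, use the single query "is $s\in\mathcal L$?" and take $B=2^b+2^{a-1}$. □

*Proof of Theorem 8.* The function $2^{mn^2}L(G)$ is in #P. Guessing $G$ puts the first problem in $\mathrm{NP}^{\mathrm{PP}}$, even when some edges and non-edges are prescribed. Binary search with this oracle finds the maximum likelihood. Further queries decide the second problem, or construct an MLE graph one pair at a time.

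For hardness, apply Theorem 1 to the circuits of Lemma 9. With probability at least $1-2^{-n}$, the MLE graphs are exactly the $G_x$ for which $x$ maximizes $\#\Phi$. For the first problem, take $\lambda=C(1+\delta B)$. For the second, take the designated pair of the last bit of $x$. In that case the MLE graph is unique, so any procedure returning an MLE graph reveals the answer. □

### Hardness of approximating the MLE

The likelihoods of the graphs $G_x$ in Theorem 1 are very close to one another. A different choice of tests separates them.

**Theorem 10.** *Fix $\varepsilon\in(0,1)$. Suppose a randomized polynomial-time algorithm, on every list of $m$ rounds with $n$ voters, finds with probability at least $2/3$ a graph of likelihood at least $2^{-(nm)^{1-\varepsilon}}\max_GL(G)$. Then NP = RP.*

*Proof.* We reduce from maximum cut in cubic graphs, which is NP-hard [18]. Let $F$ be the edge set of the cubic graph. For each vertex $u$, add hubs $u^0,u^1,u^*$ and the 4-cycle $u\,u^0\,u^*\,u^1$. The choice $x_u=i$ selects the edges $uu^i$ and $u^*u^{1-i}$. This is a switch family with degrees 1 and 4.

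For $uv\in F$ and $i,j\in\{0,1\}$, consider the test that requires no $+1$ at $u^i$ and $v^j$, and at least one $+1$ at each of $u$ and $v$. The first two conditions hold with probability $1/4$. Given them, the condition at $u$ fails with probability $\alpha$, where $\alpha=1/8$ if $x_u=i$ and $\alpha=1/16$ otherwise. Define $\beta$ likewise for $v$ and $j$. Since $u$ and $v$ share one edge, both fail with probability $2\alpha\beta$. The test thus has probability
$$\tfrac14(1-\alpha-\beta+2\alpha\beta).$$

For each $uv\in F$, use the two tests with $(i,j)=(0,1)$ and $(1,0)$. Sixteen times the product of their probabilities is
$$\frac{25}{32}\cdot\frac{113}{128}=\frac{2825}{4096}\quad\text{if }x_u\ne x_v,\qquad\Bigl(\frac{53}{64}\Bigr)^2=\frac{2809}{4096}\quad\text{if }x_u=x_v.$$
Theorem 2 therefore gives a list of $m_0$ rounds for which $L(G_x)$ is proportional to $\rho^{\operatorname{cut}(x)}$, where $\rho=2825/2809<2$. With probability at least $1-2^{-n}$, every graph that does not encode a maximum cut falls short of the optimum by a factor of at least $\rho$.

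Repeat the list $T=\lceil(200\,nm_0)^{1/\varepsilon}\rceil$ times. Since $\log_2\rho>1/200$, the factor becomes $\rho^T>2^{(nm_0T)^{1-\varepsilon}}$. The algorithm then finds a maximum cut with probability at least $2/3-2^{-n}$. The size of a cut can be checked, so NP = RP. □

## The common neighbor model

We turn to the question that Fish, Huang, and Reyzin left open for their second model.

**Theorem 11.** *The squared adjacency matrix problem is NP-complete.*

Call an automorphism of a bipartite graph a *swap* if it has order two and exchanges the two given sides. Lalonde [12] proved that deciding whether a bipartite graph has a swap is NP-complete, in his work on reconstructing a graph from its list of neighborhoods. We show that at high girth the squared matrix determines that list. Bose et al. [1] use involutions in a related way for a different problem, that of writing an adjacency matrix as a product of two others.

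*Proof.* Membership in NP is clear. Let $Y_0$ be an instance of Lalonde's problem. A swap requires the two sides to have equally many vertices and equally many isolated vertices. So we may assume that the sides have equal size and, after deletion, that no vertex is isolated.

Replace each edge by four internally disjoint paths of length five, numbered 1 to 4. The resulting bipartite graph $Y$ has sides $A,B$ of equal size, minimum degree two, and girth at least ten. Let $N(\cdot)$ denote neighborhoods in $Y$, and output the matrix
$$Q_{uv}=|N(u)\cap N(v)|,\qquad u,v\in A.$$

Suppose $Y_0$ has a swap. Extend it to a swap $\sigma$ of $Y$ by sending paths $1,2,3,4$ of each edge to paths $2,1,4,3$ of the image edge. No vertex is sent to a neighbor. Define $G$ on $A$ by joining $u$ and $v$ when $u\in N(\sigma v)$. This relation is symmetric and has no loops. A vertex $w$ is adjacent to both $u$ and $v$ exactly when $\sigma w\in N(u)\cap N(v)$. So the squared adjacency matrix of $G$ is $Q$.

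Conversely, suppose $Q$ is the squared adjacency matrix of a graph $G$ on $A$. Call the sets $N(b)$, $b\in B$, *blocks*. Each block has at least two elements. Since $Y$ has no 4-cycle, two blocks share at most one element. Since $Y$ also has no 6-cycle, a set in which every pair lies in a block is contained in a single block. Hence every neighborhood $N_G(w)$ of size at least two lies in exactly one block.

Fix $u\in A$. It lies in exactly $Q_{uu}$ blocks and has exactly $Q_{uu}$ neighbors in $G$. For each block through $u$ and each $v\ne u$ in it, some common neighbor $w$ of $u$ and $v$ has $N_G(w)$ inside that block. Different blocks require different neighbors $w$ of $u$. By counting, each block through $u$ uses only one such $w$, and so equals $N_G(w)$.

Thus each $b\in B$ has a vertex $\sigma b\in A$ with $N(b)=N_G(\sigma b)$. The blocks are distinct and $|A|=|B|$, so $\sigma$ is a bijection. Extend it to an involution of $A\cup B$. For $u\in A$ and $b\in B$,
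$$u\in N(b)\iff u\in N_G(\sigma b)\iff\sigma b\in N_G(u)=N(\sigma u).$$
So $\sigma$ is a swap of $Y$. The vertices of $Y_0$ are those of degree at least four in $Y$, and two of them are adjacent in $Y_0$ exactly when their distance in $Y$ is five. Hence $\sigma$ restricts to a swap of $Y_0$. □

## Conclusion

With fair coins, the most likely network in the independent conversation model is easy to find from a large true sample [8]. For arbitrary votes, determining even one of its edges is $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$-complete under randomized reductions. The hard instances differ from true samples in only a vanishing fraction of rounds.

We do not know whether these reductions can be made deterministic. Their only random step is the first block of votes in Theorem 2. We also leave open the complexity of maximum likelihood for biased coins and for the common neighbor model.

## References

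[1] P. Bose, A. Maheshwari, B. Miraftab, and F. Mohammadi. Matrix product factorizations: Complexity and randomness. arXiv:2612.22408, 2026.

[2] J.-Y. Cai and T. Liu. Counting perfect matchings and the eight-vertex model. In *ICALP*, 2020.

[3] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 2004.

[4] D. Chistikov, L. Estrada, M. Paterson, and P. Turrini. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.

[5] V. Conitzer. The maximum likelihood approach to voting on social networks. In *Allerton*, 2013.

[6] R. Curticapean. Parity separation: A scientifically proven method for permanent weight loss. arXiv:1511.07480, 2015.

[7] S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48(1), 1994.

[8] B. Fish, Y. Huang, and L. Reyzin. Recovering social networks by observing votes. In *AAMAS*, 2016.

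[9] E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. Hardness of maximum likelihood learning of DPPs. In *COLT*, 2022.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[11] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3), 1988.

[12] F. Lalonde. Le problème d'étoiles pour graphes est NP-complet. *Discrete Mathematics*, 33(3), 1981.

[13] C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.

[14] D. Monniaux. $\mathrm{NP}^{\#\mathrm P}=\exists\mathrm{PP}$ and other remarks about maximized counting. arXiv:2202.11955, 2022.

[15] J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21, 2004.

[16] J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM*, 38(3), 1991.

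[17] L. G. Valiant. Holographic algorithms. *SIAM Journal on Computing*, 37(5), 2008.

[18] M. Yannakakis. Node- and edge-deletion NP-complete problems. In *STOC*, 1978.
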